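\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\bb}{\mathfrak b}
\newcommand{\W}{\mathcal W}
\newcommand{\Rl}{\underline R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}

\title{Higher Connectivity and Permanent Barriers\\ in the Loss Landscapes of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
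Freeman and Bruna proved that the regularized sublevel sets of a shallow ReLU network become connected as the width $m$ grows, and left the multilayer case open. We settle it for networks with any number $d$ of weight layers, for convex risks, and for families of any dimension $k$ in place of pairs of points. Under unitwise constraints and an $\ell_1$ output penalty the answer is positive. Every $k$-dimensional family in a sublevel set contracts at an excess $O(((k+1)/m)^{1/(2d-2)})$, with no dependence on input dimension or sample size. For a fixed problem the excess vanishes as soon as $m-k\to\infty$. This range is sharp up to an additive constant, because a hole of width-independent depth appears in dimension $m-2$. Under weight decay, the excess is at most $2^{1-2/d}-1$ times the regularization bias, plus a dimension-free term that is $O(m^{-1/2})$ for $k\le m/2$. The constant is optimal at every depth. For $d\ge3$ the barriers that remain are universal: with squared loss and finite data, any continuous function on a ball is approximately reproduced at the bottom of the landscape, at all widths at once. In particular, any finite complex occurs as a retract of the near-optimal sublevel sets. The upper bounds rest on a version of Maurey's lemma in which $k$ continuous parameters cost only $k$ additional atoms and a logarithm.
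\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks which topological features of the regularized loss landscape of a deep ReLU network disappear as the width grows, and which remain at every width.

For one hidden layer, Freeman and Bruna \cite{FB} joined any two points of a sublevel set by a path whose excess is $O(m^{-1/n})$, where $m$ is the width and $n$ is the input dimension. Baturin \cite{Baturin} treated convex Lipschitz losses, obtaining $O(m^{-1/(n-1)})$ at fixed levels and $O(m^{-1/(n+1)})$ near the optimum. Both papers constrain the hidden weights and put an $\ell_1$ penalty on the output. Freeman and Bruna posed the multilayer extension as an open problem and conjectured that more general regularizers give similar results. In their discussion of linear networks they also conjectured that deeper models need something other than the ridge penalty, possibly an atomic norm.

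We answer these questions for two regularizers: the multilayer version of their model, which we call \emph{atomic}, and ordinary weight decay. Our statements cover more than paths. Let $\bb_m^k(\lambda)$ be the increase of the level $\lambda$ needed to contract every $k$-dimensional family in the sublevel set. The usual barrier is the case $k=0$. Let $d$ be the number of weight matrices, and put
\begin{equation}\label{eq:omega}
\omega_{m,k}=\sqrt{\frac{1+\log\bigl(m/(m-k)\bigr)}{m-k}} .
\end{equation}
We prove four results.
\begin{enumerate}
\item \emph{The atomic model is asymptotically connected at every depth, in almost all dimensions up to the width} (Theorem~\ref{thm:atomic}). Uniformly over bounded levels, including that of the global minimizers, $\bb_m^k=O(((k+1)/m)^{1/(2d-2)})$. For a fixed problem, $\bb_m^k\to0$ whenever $m-k\to\infty$. For $d=2$ we have $\bb_m^k=O(\omega_{m,k})$, so the rate $m^{-1/(n+1)}$ improves to $m^{-1/2}$.
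\item \emph{This range of dimensions is sharp} (Proposition~\ref{prop:hole}). Under a mild condition, which expresses that good predictors take both signs, $\bb_m^{m-2}$ stays bounded away from zero.
\item \emph{Weight decay has an exact worst-case barrier at large width} (Theorem~\ref{thm:wd} and Proposition~\ref{prop:constant}). If $e_\infty$ and $\Rl$ are the optimal values with and without the penalty, then
\[
\bb_m^k\le(2^{1-2/d}-1)(e_\infty-\Rl)+O(\omega_{m,k}),
\]
and the constant $2^{1-2/d}-1$ cannot be lowered for any $d$.
\item \emph{For $d\ge3$, weight decay permits arbitrary topology at every width} (Theorem~\ref{thm:universal}). This already happens for scalar least squares on a finite data set. In particular, the Freeman--Bruna theorem fails for deep networks with a fixed weight decay, even between global minimizers.
\end{enumerate}

No assumption is made on how the networks were trained or on their stability under dropout. The upper bounds apply to population risks as well as to empirical ones.

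Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the two models. Section~\ref{sec:maurey} proves the compression theorem behind all the upper bounds, which are derived in Section~\ref{sec:rates}. Section~\ref{sec:lower} contains the lower bounds and the universality theorem. Section~\ref{sec:discussion} lists what is left open.

\section{Related Work}\label{sec:related}

\subsection{Sublevel-set topology}
The nearest results are those of \cite{FB,Baturin}. We keep their plan of freeing some units, installing a narrow reference network there, and transferring the output to it. They free units by clustering directions, which produces exponents depending on $n$. We replace that step.

Exact connectivity, or the absence of spurious valleys, is known when the width is large compared with the number of samples. This was shown without regularization by Venturi, Bandeira, and Bruna \cite{Venturi} and by Nguyen \cite{Nguyen}, and for deep networks under norm constraints by Lederer \cite{Lederer}. For one hidden layer with weight decay it is due to Wang, Lacotte, and Pilanci \cite{WLP} and to Kim, Mishkin, and Pilanci \cite{KMP}. Zhang et al.\ \cite{Zhang} treat one hidden layer under constraints induced by the optimizer. All these results concern paths.

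\subsection{Mode connectivity and its higher-dimensional forms}
Low-loss paths between trained networks were found in \cite{Draxler,Garipov}. They have been explained through dropout stability and related properties of the endpoints \cite{Kuditipudi,SM,NBM}. Experiments also reveal low-loss surfaces and volumes \cite{Fort,Benton}, and barcodes that descend as networks grow \cite{Barannikov}. Lin, Li, and Wu \cite{LLW} prove star-shaped connectivity in particular models, and Bucarelli et al.\ \cite{Bucarelli} bound Betti numbers for Pfaffian activations. We know of no earlier result that locates the first persistent hole of a wide network.

\subsection{Norms on deep networks}
Neyshabur, Tomioka, and Srebro \cite{NTS} showed that unitwise $\ell_1$ constraints define a convex class of functions at unbounded width. The geometric progression of widths in Theorem~\ref{thm:atomic}(i) parallels the approximation theorem of E and Wojtowytsch \cite{EW}. Jacot et al.\ \cite{Jacot} give a width-independent reformulation of deep weight decay. In deep linear networks, weight decay acts as a Schatten-$2/d$ penalty and creates local minima of different ranks \cite{WJ}. Some nonconvexity for $d\ge3$ is therefore expected. What we add is its exact worst-case size and its universality for scalar ReLU networks.

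Czarnecki et al.\ \cite{Czarnecki} find arbitrary patterns on affine slices of a loss surface. A path can leave a slice, so this does not produce barriers. The lower bound in Theorem~\ref{thm:universal} holds on the whole parameter space. Its proof forces a wide network to act as a single unit, and single units have long been known to have complicated landscapes \cite{AHW}.

\subsection{Approximation theory and Morse theory}
Maurey's lemma \cite{Pisier,Barron} approximates a convex combination of bounded vectors in a Hilbert space by $r$ of them, with error $O(r^{-1/2})$. We need an approximation that is continuous in parameters. We obtain it from the classical principle that a low-dimensional family can be pushed past critical points of high index \cite{AF,LS}. The configuration space we use is a join, as in topological combinatorics \cite{Matousek}.

\section{Model and Quantities}\label{sec:model}

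Fix $d\ge2$ and let $\sigma(t)=\max\{t,0\}$. A network of width $m$ is a tuple $\vartheta=(W_1,\dots,W_d)$ with $W_1\in\R^{m\times n}$, $W_2,\dots,W_{d-1}\in\R^{m\times m}$, and $W_d\in\R^{1\times m}$. Its predictor is
\[
\Phi_\vartheta(x)=W_d\,\sigma\bigl(W_{d-1}\cdots\sigma(W_1x)\bigr).
\]
A hidden layer is \emph{supported} on a set of units if its other units have zero incoming and outgoing weights. Let $X$ be the random input, let $\norm{\cdot}_X$ be the norm of $L^2=L^2(P_X)$, and put $D_X=\norm{\E XX^\top}_{\rm op}^{1/2}$.

\begin{assumption}[Standing hypotheses]\label{ass}
We have $0<\E\norm X^2<\infty$. The risk $R:L^2\to\R$ is convex, bounded below, and Lipschitz on bounded sets.
\end{assumption}

This covers $R(f)=\E\,\mathcal L(Y,f(X))$ for the logistic, hinge, and Huber losses when $R(0)<\infty$. It also covers the squared loss when $\E Y^2<\infty$.

\begin{definition}[The two models]
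Let $\kappa>0$.
\begin{itemize}
\item[(A)] In the \emph{atomic model}, $\W_m$ consists of the networks in which the rows of $W_1$ have Euclidean norm at most one and the rows of $W_2,\dots,W_{d-1}$ have $\ell_1$ norm at most one. The objective is $F_m(\vartheta)=R(\Phi_\vartheta)+\kappa\norm{W_d}_1$.
\item[(W)] In the \emph{weight-decay model}, $\W_m$ consists of all networks. The objective is $F_m(\vartheta)=R(\Phi_\vartheta)+\kappa\norm\vartheta^2$, where $\norm\vartheta^2=\sum_j\norm{W_j}_F^2$.
\end{itemize}
\end{definition}

For $d=2$, model (A) is that of \cite{FB,Baturin}. In either model, set
\[
\Omega_m(\lambda)=\{\vartheta\in\W_m:F_m(\vartheta)\le\lambda\},\qquad
e_\infty=\inf_{m,\vartheta}F_m(\vartheta),\qquad
\Rl=\inf_{m,\vartheta}R(\Phi_\vartheta).
\]
We call $e_\infty-\Rl$ the \emph{regularization bias}. It tends to zero with $\kappa$. We only consider levels for which $\Omega_m(\lambda)$ is nonempty, so $\lambda\ge e_\infty$.

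\begin{definition}[Thickening in dimension $k$]
A \emph{$k$-complex} is a finite simplicial complex of dimension at most $k$. Let $\bb_m^k(\lambda)$ be the infimum of all $\epsilon\ge0$ such that every continuous map from a $k$-complex to $\Omega_m(\lambda)$ is homotopic, within $\Omega_m(\lambda+\epsilon)$, to a constant.
\end{definition}

Thus $\bb_m^0$ is the sublevel thickening of \cite{Baturin}, and $\bb_m^k$ is nondecreasing in $k$. If $\epsilon>\bb_m^k(\lambda)$, the inclusion $\Omega_m(\lambda)\subset\Omega_m(\lambda+\epsilon)$ is trivial on homotopy and on reduced homology in all degrees up to $k$.

\begin{lemma}[Norm control]\label{lem:norm}
On $\Omega_m(\lambda)$ we have $\norm{\Phi_\vartheta}_X\le\rho$, where
\[
\rho=D_X\frac{\lambda-\Rl}{\kappa}\quad\text{in (A)},\qquad
\rho=D_X\Bigl(\frac{\lambda-\Rl}{\kappa d}\Bigr)^{d/2}\quad\text{in (W)}.
\]
In (A), every hidden activation and preactivation is $1$-Lipschitz, vanishes at $0$, and has norm at most $D_X$. In (W), a unit of layer $j$ with incoming row $w$ has norm at most $D_X\norm w\prod_{i<j}\norm{W_i}_F$.
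\end{lemma}

\begin{proof}
The statements on hidden units follow by induction from $\norm{w^\top X}_X\le D_X\norm w$. The penalty is at most $\lambda-\Rl$, which gives the bound in (A). In (W), use also $\prod_j\norm{W_j}_F\le(\norm\vartheta^2/d)^{d/2}$.
\end{proof}

Throughout, $L$ is a Lipschitz constant of $R$ on the ball of radius $\rho+1$ in $L^2$.

\section{A Maurey Lemma with Parameters}\label{sec:maurey}

We begin with the deformation principle. We prove it in full because our functions are merely continuous in the parameter.

\begin{lemma}[Descent of families]\label{lem:descent}
Let $Z$ be a $k$-complex. Let $G:Z\times(\R^N\setminus\{0\})\to\R$ satisfy $G(z,tu)=G(z,u)$ for $t>0$, with $G$, $\nabla_uG$, and $\nabla_u^2G$ jointly continuous. Suppose that $\nabla_u^2G$ has at least $k+2$ negative eigenvalues whenever $\nabla_uG=0$ and $G\ge c$. Then for every continuous $u:Z\to S^{N-1}$ and every $\eta>0$ there is a continuous $\tilde u:Z\to S^{N-1}$ such that $G(z,\tilde u(z))\le c+\eta$ for all $z$, and $\tilde u(z)=u(z)$ whenever $G(z,u(z))\le c$.
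\end{lemma}

\begin{proof}
Let $M$ bound the norms of the gradient and the Hessian on $Z\times S^{N-1}$. By compactness there is $\gamma>0$ such that the Hessian has $k+2$ eigenvalues at most $-4\gamma$ at each point of this set where $G\ge c$ and $\norm{\nabla_uG}\le\gamma$. Write $g(z)$ and $H(z)$ for the gradient and Hessian at $(z,u(z))$, and put
\[
Z'=\{z:G(z,u(z))\ge c,\ \norm{g(z)}\le\gamma\}.
\]

We first choose a direction of negative curvature continuously on $Z'$. Fix $T>0$. On $Z'$, the rank-one perturbation $H+Tgg^\top$ has $k+1$ eigenvalues at most $-4\gamma$. Approximate it within $\gamma$, in operator norm, by a Lipschitz field $\widetilde H$ of symmetric matrices. Let $Q(z)$ be the positive part of the matrix $-\widetilde H(z)-2\gamma I$. Then $Q$ is Lipschitz and has $k+1$ eigenvalues at least $\gamma$ on $Z'$.

Take $w$ uniformly at random in the unit ball. The set $Z'$ has a $\delta$-net of size $O(\delta^{-k})$. If $Qw$ vanishes somewhere on $Z'$, then $\norm{Qw}=O(\delta)$ at a net point. At each net point this event has probability $O(\delta^{k+1})$. Taking $\delta$ small, we find $w$ such that $Qw$ never vanishes on $Z'$. The continuous unit field $v=Qw/\norm{Qw}$ satisfies $v^\top\widetilde Hv\le-2\gamma$. Hence $v^\top Hv+T(g^\top v)^2\le-\gamma$, and so
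\[
v^\top Hv\le-\gamma,\qquad \abs{g^\top v}\le\sqrt{M/T}\qquad\text{on }Z'.
\]

Next choose continuous $\alpha,\zeta:Z\to[0,1]$ as follows. We require $\alpha=0$ where $G\le c$ and $\alpha=1$ where $G\ge c+\eta/2$. We require $\zeta=1$ where $\norm g\le\gamma/2$ and $\zeta=0$ where $\norm g\ge\gamma$. Since $\alpha\zeta=0$ off $Z'$, the field $\xi=h\alpha(\zeta v-g)$ is defined and continuous on $Z$. For small $h>0$, uniform continuity of the Hessian and Young's inequality give
\begin{align*}
G(z,u+\xi)-G(z,u)&\le g^\top\xi+\tfrac12\xi^\top\bigl(H+\tfrac\gamma2I\bigr)\xi\\
&\le h\sqrt{M/T}-h\alpha\norm g^2+\tfrac12h^2\alpha^2\bigl(-\tfrac\gamma4\zeta^2+C\norm g^2\bigr),
\end{align*}
where $C$ depends only on $M$ and $\gamma$. If $hC\le1$, the right side is at most $h\sqrt{M/T}-\alpha^2\beta$, with $\beta=\min\{h\gamma^2,h^2\gamma\}/8$. Neither $h$ nor $\beta$ depends on $T$ or on the map $u$.

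Choose $T$ so that $h\sqrt{M/T}\le\min\{\beta,\eta\}/2$, and replace $u$ by $(u+\xi)/\norm{u+\xi}$. If the maximum of $G$ on the family was $\mu$, it is now at most $\max\{\mu-\beta/2,\,c+\eta\}$. Points with $G\le c$ have not moved. Finitely many repetitions finish the proof.
\end{proof}

Let $A$ be a finite set of atoms, to be placed in $m$ slots. Let $\Delta_m$ be the simplex of probability vectors $(q_{ia})_{i\le m,\,a\in A}$, and let
\[
J_m=\{q\in\Delta_m:\text{for each $i$, at most one $q_{ia}$ is nonzero}\}.
\]
In $J_m$ each slot holds at most one atom, while an atom may occupy several slots. For $s\le m$ we identify $J_s$ with the part of $J_m$ that uses only the first $s$ slots.

\begin{lemma}[Continuous sparse selection]\label{lem:select}
Let $Z$ be a $k$-complex. Let $\psi_a$, $a\in A$, be continuous maps from $Z$ to the unit ball of a Hilbert space, with $0\in\operatorname{conv}\{\psi_a(z):a\in A\}$ for every $z$. Write $\Psi q=\sum_{i,a}q_{ia}\psi_a(z)$. Let $r\ge1$ be a real number with $k+2r+2\le m$, and let
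\[
\ell=\log(3m/r),\qquad \tau\ge8/r,\qquad b\ge\tau\ell,\qquad\eta>0.
\]
For every continuous $q^0:Z\to\Delta_m$ there is a continuous $q:Z\to J_m$ such that
\[
\norm{\Psi q}^2\le b+\tau\ell+\eta
\]
everywhere, and $q=q^0$ wherever $q^0\in J_m$ and $\norm{\Psi q^0}^2\le b$. If all $\psi_a(z)$ lie in a subspace of dimension at most $r$, the same holds for every $\tau>0$.
\end{lemma}

\begin{proof}
\emph{The potential.} Define $\chi$ on $[0,\infty)$ by $\chi(0)=0$ and
\[
\chi'(x)=\log\frac{x+3/r}{x+1/m}.
\]
It is smooth, increasing, and concave, with $\chi'(0)=\ell$. For $x\le1/r$ we have $x+3/r\ge2(x+1/m)$, so
\begin{equation}\label{eq:chi}
\chi''(x)\le-\frac1{2(x+1/m)}\qquad(0\le x\le1/r).
\end{equation}
Let $q_i=\sum_aq_{ia}$ be the load of slot $i$. Order $A$ and put $\operatorname{Col}(q)=\sum_i\sum_{a<a'}q_{ia}q_{ia'}$, which vanishes on $\Delta_m$ exactly at the points of $J_m$. For $\Lambda>0$, set
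\[
V_z(q)=\norm{\Psi q}^2+\tau\sum_i\chi(q_i)+\Lambda\operatorname{Col}(q).
\]
The middle term lies in $[0,\tau\ell]$. Let $G(z,u)=V_z(q)$, where $q_{ia}=u_{ia}^2/\norm u^2$. We check the hypothesis of Lemma~\ref{lem:descent} with $c=b+\tau\ell\ge2\tau\ell$.

Let the unit vector $u$ be a critical point with $G\ge c$. Then $\partial_{ia}V$ takes a common value $\nu$ on the support of $q$, and
\[
\nu=\sum_{i,a}q_{ia}\partial_{ia}V\ge2\bigl(\norm{\Psi q}^2+\Lambda\operatorname{Col}(q)\bigr)\ge2(c-\tau\ell)\ge2\tau\ell .
\]
For $w\perp u$, put $v_{ia}=u_{ia}w_{ia}$. Expanding $G(z,u+tw)$ to second order gives
\begin{equation}\label{eq:hess}
\nabla_u^2G(w,w)=4\nabla^2V(v,v)+2\sum_{i,a}(\partial_{ia}V-\nu)w_{ia}^2 .
\end{equation}

\emph{Empty slots.} Since $0$ lies in the convex hull of the atoms, some $a^*$ satisfies $\langle\Psi q,\psi_{a^*}\rangle\le0$. If $q_i=0$, then
\[
\partial_{ia^*}V=2\langle\Psi q,\psi_{a^*}\rangle+\tau\ell<\nu .
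\]
The coordinate $(i,a^*)$ therefore contributes a negative square to \eqref{eq:hess}, and it does not affect $v$.

\emph{Light slots.} Call slot $i$ light if $0<q_i\le1/r$. In each light slot choose one atom $a(i)$ with $q_{i,a(i)}>0$. Consider vectors $v$ supported on these coordinates, and write $v_{i,a(i)}=\sqrt{q_i+1/m}\;y_i$. Only one coordinate per slot varies, so $\operatorname{Col}$ is affine along $v$. By \eqref{eq:chi},
\[
\nabla^2V(v,v)\le2\Bigl\lVert\sum_i\sqrt{q_i+1/m}\;y_i\psi_{a(i)}\Bigr\rVert^2-\frac\tau2\norm y^2 .
\]
The first quadratic form in $y$ has trace at most $2\sum_i(q_i+1/m)\le4$. At most $8/\tau\le r$ of its eigenvalues reach $\tau/2$. In the low-dimensional case the same count follows from its rank, for every $\tau>0$. Thus $\nabla^2V$ is negative definite on a subspace of codimension at most $r$ in the light coordinates.

Fewer than $r$ slots are neither empty nor light, and the condition $w\perp u$ removes at most one dimension. The index of \eqref{eq:hess} is therefore larger than $m-2r-1\ge k+1$, whatever the value of $\Lambda$.

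\emph{Rounding.} Apply Lemma~\ref{lem:descent} to $u=\sqrt{q^0}$, the entrywise square root. We obtain a continuous $q':Z\to\Delta_m$ with $V_z(q')\le c+\eta$. It equals $q^0$ on the required set, because $V_z(q^0)\le c$ there. Since $\operatorname{Col}(q')\le(c+\eta)/\Lambda$, all entries of a slot except the largest are at most $\delta=((c+\eta)/\Lambda)^{1/2}$. Replace $q'_{ia}$ by $(q'_{ia}-\max_{a'\ne a}q'_{ia'})_+$, with an empty maximum read as zero, and normalize the total mass. For large $\Lambda$ this operation is continuous, takes values in $J_m$, fixes the points of $J_m$, and moves $q'$ by $O(\delta)$. This proves the claim with $2\eta$ in place of $\eta$.
\end{proof}

\begin{theorem}[Compression with parameters]\label{thm:maurey}
Let $Z$ be a $k$-complex, and let $r\ge1$ and $s$ be integers with $k+2r+3\le s\le m$. Let $A=\{1,\dots,m\}$. Suppose that a probability vector $(p_a)$, vectors $\phi_a$ in a Hilbert space, and a number $\Gamma>0$ depend continuously on $z\in Z$, with $\norm{\phi_a}\le\Gamma$. Then there is a homotopy $q^t:Z\to J_m$, $0\le t\le1$, such that $q^0_{ia}=p_a\mathbf 1_{i=a}$, $q^1\in J_s$, and
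\begin{equation}\label{eq:eps}
\Bigl\lVert\sum_{i,a}q^t_{ia}\phi_a-\sum_ap_a\phi_a\Bigr\rVert\le\varepsilon\Gamma,
\qquad \varepsilon=\varepsilon(s,r):=10\sqrt{\frac{\log(3s/r)}r}.
\end{equation}
If every $\phi_a(z)$ lies within $\alpha\Gamma(z)$ of a fixed subspace of dimension at most $r$, where $\alpha>0$, one may instead take $\varepsilon=3\alpha$.
\end{theorem}

\begin{proof}
Put $\psi_a=(\phi_a-\sum_{a'}p_{a'}\phi_{a'})/(2\Gamma)$, $\ell=\log(3s/r)$, and $\tau=8/r$. Lemma~\ref{lem:select}, with $s$ slots and $b=\tau\ell$, gives $q^1:Z\to J_s$ with $\norm{\Psi q^1}^2\le2\tau\ell+\eta$.

Apply the lemma again on the $(k+1)$-complex $Z\times[0,1]$, with $m$ slots, starting from $(1-t)q^0+tq^1$. Use $b=2\tau\ell+\eta$, and use $r'=rm/s$ in place of $r$. The value of $\ell$ is unchanged, $\tau\ge8/r'$, and $m-2r'=(m/s)(s-2r)\ge k+3$. Both ends stay fixed. The resulting homotopy satisfies $\norm{\Psi q^t}^2\le3\tau\ell+2\eta$, which is at most $25\ell/r$ for small $\eta$. This is \eqref{eq:eps}.

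For the last statement, apply the same argument to the orthogonal projections of the $\phi_a$, with $\tau$ and $\eta$ small. Undoing the projection costs at most $2\alpha\Gamma$.
\end{proof}

\begin{remark}[Why the cost of parameters is additive]
Patching local Maurey samples by a partition of unity uses about $(k+1)r$ atoms. Theorem~\ref{thm:maurey} uses $k+2r+3$, because almost every slot supplies a direction of negative curvature. An empty slot can receive a useful atom, and light slots can exchange mass. This is what allows $k$ to come close to $m$.
\end{remark}

\section{Barrier Rates in Every Dimension}\label{sec:rates}

In this section $C$ denotes absolute constants. The symbol $o(1)$ denotes errors that can be made arbitrarily small, uniformly on $Z$, once the family and the widths are fixed.

\subsection{Weight decay}

\begin{lemma}[Compression under weight decay]\label{lem:wd}
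In model (W), let $Z$ be a $k$-complex, let $\vartheta:Z\to\Omega_m(\lambda)$ be continuous, and let $r,s$ be as in Theorem~\ref{thm:maurey}. Then $\vartheta$ is homotopic to a family whose hidden layers are supported on their first $s$ units. Along the homotopy the penalty increases by at most $o(1)$, and the predictor moves by at most $(d-1)\rho\,\varepsilon(s,r)+o(1)$ in $L^2$.
\end{lemma}

\begin{proof}
Consider hidden layer $j$, with input $h$. Let $w_a$ and $v_a$ be the incoming row and outgoing column of unit $a$. For small $\delta>0$, put
\[
n_a=\norm{w_a}^2+\norm{v_a}^2+\delta,\qquad S=\sum_an_a,\qquad p_a=\frac{n_a}S,\qquad
\phi_a=\frac{v_a\,\sigma(w_a^\top h)}{p_a}.
\]
The $\phi_a$ are vector-valued $L^2$ functions, and $\sum_ap_a\phi_a$ is the preactivation of layer $j+1$. Since $\norm{v_a}\norm{w_a}\le n_a/2$, Lemma~\ref{lem:norm} gives
\[
\norm{\phi_a}_X\le\Gamma:=\tfrac12SD_X\prod_{i<j}\norm{W_i}_F+\delta .
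\]
Take $q^t$ from Theorem~\ref{thm:maurey}, and give unit $i$ the weights
\[
(w_i^t,v_i^t)=\sum_a\sqrt{q^t_{ia}/p_a}\;(w_a,v_a).
\]
This is continuous in $(z,t)$, and at $t=0$ it is the original network. At most one term of the sum is nonzero. By homogeneity, the new preactivation of layer $j+1$ is $\sum q^t_{ia}\phi_a$. The new value of $\norm{W_j}_F^2+\norm{W_{j+1}}_F^2$ is at most $\sum q^t_{ia}n_a/p_a=S$, which is the old value plus $m\delta$.

The predictor moves by at most $\varepsilon\Gamma\prod_{i>j+1}\norm{W_i}_F$. Apply the arithmetic--geometric mean inequality to the $d$ numbers $S/2$, $S/2$, and $\norm{W_i}_F^2$ for $i\ne j,j+1$. It shows that this displacement is at most $\varepsilon\rho+o(1)$.

Treat the $d-1$ hidden layers in turn. Each step preserves the zero columns of $W_j$ and the zero rows of $W_{j+1}$, so layers already compressed stay compressed.
\end{proof}

\begin{theorem}[Thickening under weight decay]\label{thm:wd}
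In model (W), for every $d\ge2$ and $0\le k\le m-10$,
\begin{equation}\label{eq:wd}
\bb_m^k(\lambda)\le\bigl(2^{1-2/d}-1\bigr)(e_\infty-\Rl)+C\,dL\rho\,\omega_{m,k}.
\end{equation}
\end{theorem}

\begin{proof}
Let $r=\lfloor(m-k-6)/4\rfloor$ and $s=k+2r+3$. Then $r\ge(m-k)/13$ and $s+(2r+3)\le m$. Put $E=(d-1)L\rho\,\varepsilon(s,r)+o(1)$. Lemma~\ref{lem:wd} deforms a given family, within $\Omega_m(\lambda+E)$, to a family $\vartheta'(z)$ supported on the first $s$ units of each layer.

Choose a network of any width at least $2r+3$ whose objective is $e_\infty+o(1)$. Compress it to width $2r+3$ by Lemma~\ref{lem:wd} with $k=0$. Place the result on the last $2r+3$ units of each layer of a width-$m$ network, and call it $\vartheta^*$. Then $F_m(\vartheta^*)\le e_\infty+E$.

The homotopy $\vartheta_t=(1-t)^{1/d}\vartheta'(z)+t^{1/d}\vartheta^*$ ends at a constant. The two supports are disjoint, so
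\[
\Phi_{\vartheta_t}=(1-t)\Phi_{\vartheta'}+t\Phi_{\vartheta^*},\qquad
\norm{\vartheta_t}^2=(1-t)^{2/d}\norm{\vartheta'}^2+t^{2/d}\norm{\vartheta^*}^2 .
\]
Using convexity of $R$, the bound $R\ge\Rl$, and $t\le t^{2/d}$, we get
\begin{align*}
F_m(\vartheta_t)-\Rl&\le(1-t)^{2/d}(\lambda-\Rl+E)+t^{2/d}(e_\infty-\Rl+E)\\
&\le(\lambda-e_\infty)+2^{1-2/d}(e_\infty-\Rl+E).
\end{align*}
Since $\varepsilon(s,r)\le C\omega_{m,k}$, this proves \eqref{eq:wd}.
\end{proof}

The first term of \eqref{eq:wd} vanishes for $d=2$. At larger depths it disappears if the weight decay is slowly turned off.

\begin{corollary}[Vanishing weight decay]
Suppose that $R$ is globally Lipschitz, $\kappa_m\to0$, and $\kappa_m^dm\to\infty$. Then $\bb_m^{k_m}(\lambda_m)\to0$ for all bounded levels $\lambda_m$ and all $k_m$ with $\limsup k_m/m<1$.
\end{corollary}

\begin{proof}
The regularization bias tends to zero, $\rho=O(\kappa_m^{-d/2})$, and $\omega_{m,k_m}=O(m^{-1/2})$.
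\end{proof}

\subsection{The atomic model}

Here compression must respect the constraint on each row of the next layer. We therefore record the row norms as extra coordinates of the atoms.

\begin{lemma}[Compression of one atomic layer]\label{lem:atomic}
In model (A), let $\vartheta:Z\to\W_m$ be continuous with $\norm{W_d}_1\le T$, and let $Z,r,s$ be as in Theorem~\ref{thm:maurey}. Let $1\le j\le d-1$. If $j<d-1$, suppose that $W_{j+1}=UP$, where $U$ and $P$ are continuous in $z$, $P$ has $K$ rows, and all rows of $U$ and $P$ have $\ell_1$ norm at most one. If $j=d-1$, put $K=1$, $U=\norm{W_d}_1+\delta$, and $P=W_d/U$, with $\delta>0$ small.

Then there is a homotopy in $\W_m$, changing only $W_j$ and $P$, after which layer $j$ is supported on its first $s$ units. The penalty increases by at most $o(1)$, and the predictor moves by at most $2\sqrt K\,\varepsilon\,TD_X+o(1)$, where $\varepsilon$ is supplied by Theorem~\ref{thm:maurey}.
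\end{lemma}

\begin{proof}
Let $w_a$ and $h_a$ be the incoming row and the activation of unit $a$ in layer $j$. Put $\pi=\abs{W_d}\cdots\abs{W_{j+2}}\,\abs U\in\R_+^K$, with entrywise absolute values; for $j=d-1$ this means $\pi=U$. Then $\norm\pi_1\le T+o(1)$. If each function $(Ph)_c$ changes by $f_c$, the predictor moves by at most $\sum_c\pi_c\norm{f_c}_X$. For small $\delta>0$, define
\[
n_a=\sum_c\pi_c\abs{P_{ca}}+\delta,\qquad S=\sum_an_a\le T+o(1),\qquad p_a=\frac{n_a}S,
\]
\[
\phi_a=\frac1{p_a}\bigl(\pi_cP_{ca}h_a,\ \pi_c\abs{P_{ca}}D_X\bigr)_{c\le K}\in(L^2\oplus\R)^K .
\]
Then $\norm{\phi_a}\le\Gamma:=\sqrt2SD_X$. Take $q=q^t$ from Theorem~\ref{thm:maurey}. Let $a(i)$ be the atom in an occupied slot $i$, and set $P'_{ci}=\sum_aq_{ia}P_{ca}/p_a$. By \eqref{eq:eps} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rows}
\sum_c\pi_c\Bigl(\Bigl\lVert\sum_iP'_{ci}h_{a(i)}-(Ph)_c\Bigr\rVert_X+D_X\bigl\lvert\norm{P'_c}_1-\norm{P_c}_1\bigr\rvert\Bigr)\le\sqrt{2K}\,\varepsilon\Gamma .
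\end{equation}
Use $P'_c/\max\{1,\norm{P'_c}_1\}$ as the new row $c$ of $P$. This normalization changes the corresponding function by at most $D_X(\norm{P'_c}_1-1)_+$, which is covered by the second term in \eqref{eq:rows}.

It remains to choose the incoming rows continuously. Take $0<\delta'\le\min_{z,a}p_a(z)$, and give unit $i$ the row $\sum_a\min\{1,q_{ia}/\delta'\}\,w_a$. This row is admissible. The unit computes $h_{a(i)}$ unless its load is below $\delta'$, and the units with such loads add an error of at most $m\delta'SD_X=o(1)$.

At $t=0$ the network is unchanged, and at $t=1$ the units $i>s$ have zero weights. The penalty changes only if $j=d-1$, and it then stays below $\kappa U$.
\end{proof}

\begin{theorem}[Asymptotic connectivity at every depth]\label{thm:atomic}
Consider model (A) with $d\ge2$.
\begin{enumerate}
\item[(i)] For all $m$ and $k$,
\[
\bb_m^k(\lambda)\le C\,dL\rho\Bigl(\frac{k+1}m\Bigr)^{1/(2d-2)}.
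\]
\item[(ii)] If $d=2$ and $k\le m-10$, then $\bb_m^k(\lambda)\le CL\rho\,\omega_{m,k}$.
\item[(iii)] For every $\alpha>0$ there is $m_0$, depending only on $\alpha$ and $P_X$, such that
\[
\bb_m^k(\lambda)\le9\,dL\rho\,\alpha\qquad\text{whenever }k\le m-m_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we compress the hidden layers in the order $j=d-1,\dots,1$, with $T=(\lambda-\Rl)/\kappa+o(1)$. Suppose that this raises the objective by at most $E$. We compress a network with objective $e_\infty+o(1)$ in the same way, and place the result $\vartheta^*$ on the units left free.

Three linear motions then contract the family. First grow the hidden rows of $\vartheta^*$, which changes neither the predictor nor the penalty. Next interpolate the output row to that of $\vartheta^*$. By convexity the objective stays at most $\lambda+E+o(1)$. Finally shrink the old hidden rows to zero. Hence $\bb_m^k(\lambda)\le E$, provided that the two supports fit side by side. It remains to choose the widths and to bound $E$.

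(i) Let $M=\lfloor\frac15(m/(2k+2))^{1/(d-1)}\rfloor$. If $M=0$, it is enough to prove $\bb_m^k\le L\rho$, which follows by shrinking first the output row and then the hidden rows to zero. If $M\ge1$, put
\[
s_j=(k+1)(5M)^{d-j},\qquad r_j=s_j/5=Ms_{j+1}.
\]
Then $k+2r_j+3\le s_j\le m/2$ for $1\le j<d$. Once the hidden layer $j+1$ is compressed, only the first $s_{j+1}$ rows of $W_{j+1}$ are nonzero. Let $P$ consist of these rows, and let $U$ be the coordinate inclusion. Lemma~\ref{lem:atomic} compresses layer $j$ to $s_j$ units and moves the predictor by at most
\[
2\sqrt{s_{j+1}}\,\varepsilon(s_j,r_j)\,\rho+o(1)=20\rho\sqrt{(\log15)/M}+o(1).
\]
The same bound holds for $j=d-1$, where $K=1$. Use the same widths for $\vartheta^*$, and sum over $j$.

(ii) Here $K=1$. Use the widths from the proof of Theorem~\ref{thm:wd}.

(iii) Let $\mathcal C\subset L^2$ be the set of $1$-Lipschitz functions that vanish at $0$. It is compact, by the Arzel\`a--Ascoli theorem and dominated convergence. Put $\beta=\alpha D_X$, and cover $\mathcal C$ by open balls of radius $\beta$ with centers $g_1,\dots,g_K$. Choose a finite-dimensional subspace $\mathcal V\subset L^2$ within distance $\beta/\sqrt K$ of every point of $\mathcal C$. Set
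\[
r=K(\dim\mathcal V+1),\qquad s=k+2r+3,\qquad m_0=4r+6 .
\]

Before compressing a layer $j<d-1$, we make $W_{j+1}$ factor through $K$ rows. Let $h$ be the activation vector of layer $j$, and let $y_i=(W_{j+1}h)_i\in\mathcal C$. Let $P_c$ minimize
\[
\norm{x^\top h-g_c}_X^2+\beta^2\norm x_2^2\qquad\text{over }\norm x_1\le1 .
\]
The minimizer is unique, and hence continuous in $z$. For $i\le s$, let $(U_{ic})_c$ be the probability vector proportional to $(\beta-\norm{y_i-g_c}_X)_+$. For $i>s$, where the row of $W_{j+1}$ is already zero, let $U_{ic}=0$.

If $U_{ic}>0$, comparison with row $i$ of $W_{j+1}$ gives $\norm{(Ph)_c-g_c}_X\le\sqrt2\beta$, so $\norm{(Ph)_c-y_i}_X\le3\beta$. The linear homotopy from $W_{j+1}$ to $UP$ is therefore admissible and moves the predictor by at most $3\alpha\rho+o(1)$.

Now apply Lemma~\ref{lem:atomic}. Its atoms $\phi_a$ lie within $\alpha\Gamma/\sqrt K$ of the $r$-dimensional space $(\mathcal V\oplus\R)^K$. We may thus take $\varepsilon=3\alpha/\sqrt K$, and the predictor moves by at most $6\alpha\rho+o(1)$. The layer $j=d-1$ needs no factorization step and obeys the same bound. Each layer costs at most $9\alpha\rho+o(1)$. The same procedure with $k=0$ compresses $\vartheta^*$ to $2r+3$ units, and $s+2r+3\le m$.
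\end{proof}

\begin{corollary}[Exact higher connectivity on finite data]
Let $d=2$ and suppose that $X$ takes at most $N$ values. In both models, $\bb_m^k(\lambda)=0$ for $k\le m-4N-10$. Every nonempty strict sublevel set is then $k$-connected.
\end{corollary}

\begin{proof}
The atoms in Lemmas~\ref{lem:wd} and~\ref{lem:atomic} lie in a space of dimension at most $r=N+1$, so $\varepsilon$ can be taken arbitrarily small. The contraction uses $k+4r+6$ units. Finally, a compact family in $\{F_m<\lambda\}$ lies in $\Omega_m(\lambda')$ for some $\lambda'<\lambda$.
\end{proof}

\section{Sharpness and Permanent Barriers}\label{sec:lower}

\subsection{The dimension, the constant, and the rate}

Let $\lambda_\pm=\inf\{R(f):f\ge0\text{ or }f\le0\}$ be the best risk of a predictor of constant sign.

\begin{proposition}[A hole in dimension $m-2$]\label{prop:hole}
In either model, suppose that some $\vartheta^\circ\in\W_m$, with last hidden layer supported on two units, satisfies $F_m(\vartheta^\circ)<\lambda<\lambda_\pm$. Then some map $S^{m-2}\to\Omega_m(\lambda)$ is not null-homotopic in $\{F_m<\lambda_\pm\}$. Hence $\bb_m^{m-2}(\lambda)\ge\lambda_\pm-\lambda$.
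\end{proposition}

\begin{proof}
Hidden activations are nonnegative. On $\{F_m<\lambda_\pm\}$ the output row must therefore have entries of both signs. Its orthogonal projection onto $\mathbf 1^\perp\subset\R^m$ gives a continuous map $\Pi:\{F_m<\lambda_\pm\}\to\mathbf 1^\perp\setminus\{0\}$.

Let the two units of $\vartheta^\circ$ have incoming rows $w_\pm$ and output weights $a_+>0>a_-$. The set $\Sigma=\{u\in\mathbf 1^\perp:\norm u_1=2\}$ is an $(m-2)$-sphere, and the positive and negative parts $u^\pm$ of each $u\in\Sigma$ are probability vectors. Define $\iota(u)$ by giving unit $i$ of the last hidden layer the following incoming row and output weight:
\begin{align*}
\text{(W)}\quad&\sqrt{u_i^+}\,(w_+,a_+)+\sqrt{u_i^-}\,(w_-,a_-),\\
\text{(A)}\quad&\bigl(\min\{1,u_i^+/\delta\}w_++\min\{1,u_i^-/\delta\}w_-,\ \ u_i^+a_++u_i^-a_-\bigr).
\end{align*}
The penalty is that of $\vartheta^\circ$. So is the predictor, up to $O(m\delta)$ in (A). For small $\delta$, the map $\iota$ thus takes values in $\Omega_m(\lambda)$.

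The output weights of $\iota(u)$ have the signs of $u$, so $\langle\Pi\iota(u),u\rangle>0$. Hence $\Pi\iota$ is linearly homotopic to the inclusion $\Sigma\subset\mathbf 1^\perp\setminus\{0\}$, which is not null-homotopic.
\end{proof}

The hypothesis is mild. Suppose that some network $g$ with $d-1$ weight matrices (a linear function if $d=2$) has $R(g)<\lambda<\lambda_\pm$. Since $g=\sigma(g)-\sigma(-g)$, the proposition applies for all small $\kappa$ and all large $m$. In model (A), for every sufficiently small tolerance $\epsilon>0$, the least $k$ with $\bb_m^k(\lambda)>\epsilon$ is then $m-O(1)$.

\begin{proposition}[The constant in Theorem~\ref{thm:wd} is optimal]\label{prop:constant}
In model (W), let $X$ be uniform on $\{-1,1\}$ and let $R(f)=2\kappa d\,(1-f(1)+f(-1))_+$. Then $\Rl=0$, $e_\infty=\kappa d$, and for every $m$,
\[
\bb_m^0(e_\infty)\ge\bigl(2^{1-2/d}-1\bigr)(e_\infty-\Rl).
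\]
\end{proposition}

\begin{proof}
Write $f=\Phi_\vartheta$ and $y=f(1)-f(-1)$. Since $\sigma(W_1)-\sigma(-W_1)=W_1$, we have $y\le\prod_j\norm{W_j}_F$. Hence $F_m\ge2\kappa d(1-y)_++\kappa d\,y_+^{2/d}\ge\kappa d$. Equality holds for the two chains with weights $\pm1$ that compute $\sigma(x)$ and $-\sigma(-x)$. Any path between them contains a point with $f(1)=-f(-1)=y/2$. If $y\le0$ at that point, then $F_m\ge2\kappa d$. So assume $y>0$.

For vectors $u,v$, put $\mu(u,v)=\norm u\dist(v,\R_+u)$. Because $\sigma$ is $1$-Lipschitz and positively homogeneous, $\mu(\sigma u,\sigma v)\le\mu(u,v)$. If $u^\top v\ge0$, write $v=cu+v^\perp$ with $c\ge0$ and $v^\perp\perp u$. For any matrix $W$,
\[
\mu(Wu,Wv)\le\norm{Wu}\norm{Wv^\perp}\le\tfrac12\norm W_F^2\norm u\norm{v^\perp}=\tfrac12\norm W_F^2\,\mu(u,v).
\]
Follow the activations of the inputs $1$ and $-1$ through the network. They are nonnegative vectors, and in the first layer $\mu\le\norm{\sigma(W_1)}\norm{\sigma(-W_1)}\le\frac12\norm{W_1}_F^2$. At the output $\mu=y^2/4$. Therefore $y^2/4\le(\norm\vartheta^2/2d)^d$, and
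\[
F_m\ge2\kappa d(1-y)_++2^{1-2/d}\kappa d\,y^{2/d}\ge2^{1-2/d}\kappa d .\qedhere
\]
\end{proof}

\begin{proposition}[The shallow dimension-free rate is optimal]\label{prop:rate}
In model (A) with $d=2$, for every $m$ there is a problem with $\kappa=D_X=e_\infty=1$, $\Rl=0$, and $R$ globally $7$-Lipschitz, such that $\bb_m^0(1)\ge1/(2\sqrt m)$.
\end{proposition}

\begin{proof}
Let $X$ be standard Gaussian in $\R^{2m}$, and put $Q(f)=\sqrt{2\pi}\,\E[f(X)(XX^\top-I)]$. Then $\norm{Q(f)}_F\le2\sqrt\pi\norm f_X$. For a unit vector $w$, the function $f=\sigma(w^\top\cdot)$ has $Q(f)=ww^\top$ and $\sqrt{2\pi}\,\E f=1$. Let $f_0=\frac1m\sum_{i\le m}\sigma(x_i)$ and $f_1=\frac1m\sum_{i>m}\sigma(x_i)$. Let $\mathcal S$ be the segment from $Q(f_0)$ to $Q(f_1)$, and set
\[
R(f)=\dist_F(Q(f),\mathcal S)+\bigl(1-\sqrt{2\pi}\,\E f\bigr)_+ .
\]
Since $\norm{W_2}_1\ge\sqrt{2\pi}\,\E\Phi_\vartheta$, we have $F_m\ge1+\dist_F(Q(\Phi_\vartheta),\mathcal S)$. The networks $f_0$ and $f_1$ have objective $1$. Along a path between them, the point of $\mathcal S$ nearest to $Q(\Phi_\vartheta)$ passes through the midpoint $I/(2m)$. As $Q(\Phi_\vartheta)$ has rank at most $m$, the distance is then at least $\sqrt m/(2m)$.
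\end{proof}

\subsection{Universality of deep weight-decay landscapes}

We now show that, for $d\ge3$, the features that survive at infinite width can have any shape. Let $B^\nu$ be the closed unit ball of $\R^\nu$.

\begin{theorem}[Every landscape occurs at every width]\label{thm:universal}
Consider model (W) with $d\ge3$ and $\kappa>0$. Let $\varphi:B^\nu\to\R$ be continuous and let $\eta>0$. There are a finite data set in $\R^{\nu+2}\times\R$ and constants $c_0\in\R$ and $c_1>0$ with the following property. Let $R$ be the mean squared error on this data set, and put $\widetilde F_m=(F_m-c_0)/c_1$. For every $m\ge3$ there are continuous maps $\iota:B^\nu\to\W_m$ and $\Pi:\W_m\to B^\nu$ with $\Pi\circ\iota=\mathrm{id}$ such that
\begin{equation}\label{eq:sandwich}
\widetilde F_m(\iota(w))\le\varphi(w)+\eta\quad(w\in B^\nu),\qquad
\widetilde F_m(\vartheta)\ge\varphi(\Pi(\vartheta))-\eta\quad(\vartheta\in\W_m).
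\end{equation}
\end{theorem}

\begin{proof}
The data have two parts. Heavily weighted \emph{anchors} force every good network to act, near one input, like a single ReLU unit with a free weight vector $w$. Lightly weighted \emph{probes} then impose the landscape $\varphi$ on $w$.

\emph{Step 1: a ridge expansion of the target.} Let $\pr$ be the nearest-point projection onto $B^\nu$. There is a finite sum $g(w)=\sum_i\gamma_i\sigma(b_i-w^\top\xi_i)$ such that
\begin{equation}\label{eq:ridge}
\norm w^2+g(w)\le\varphi(w)+\tfrac\eta2\ \text{ on }B^\nu,\qquad
\norm w^2+g(w)\ge\varphi(\pr w)-\tfrac\eta2\ \text{ on }\R^\nu .
\end{equation}
Indeed, such sums are uniformly dense in the continuous functions on any compact set \cite{Pinkus}. Approximate $\varphi(\pr w)-\norm w^2$ within $\eta/2$ on $\{\norm w\le2\}$. Then add a large multiple of $\sum_e\sigma(w^\top e-1)$, where $e$ ranges over finitely many unit vectors chosen so that $\max_ew^\top e\ge\frac34\norm w$ for all $w$. This sum is nonnegative, vanishes on $B^\nu$, and is at least $\norm w/4$ for $\norm w\ge2$. The approximant grows at most linearly, so \eqref{eq:ridge} follows.

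\emph{Step 2: the data.} Let $\epsilon>0$ be small, with $\epsilon^{-2}$ an integer, and let $B=\epsilon^{-3}$. Write inputs as $(t,s,\xi)\in\R\times\R\times\R^\nu$. Let $\mathcal T=\epsilon^2\mathbb Z\cap[0,2]$ and $x_i=(1-\epsilon b_i,B,\xi_i)$. Define
\[
\frac{R(f)}\kappa=\epsilon^{-6}\sum_{t\in\mathcal T}\sum_{\pm}\bigl(f(t,\pm B,0)-\sigma(1-t)\bigr)^2+\epsilon\sum_i\bigl(f(x_i)+\gamma_i/2\bigr)^2 .
\]
Networks are positively homogeneous, so each weight can be absorbed by rescaling the corresponding input and label. On networks, $R$ is thus an ordinary mean squared error. Put $c_0=\kappa(d+\frac\epsilon4\sum_i\gamma_i^2)$ and $c_1=\kappa\epsilon^2$. With $f=\Phi_\vartheta$,
\begin{equation}\label{eq:expand}
\epsilon^2\widetilde F_m(\vartheta)=\norm\vartheta^2-d+\epsilon\sum_i\gamma_if(x_i)+\epsilon\sum_if(x_i)^2+(\text{anchor term}).
\end{equation}
Write the first layer as $W_1(t,s,\xi)=tu+(s/B)\beta+V\xi$, and define
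\[
w(\vartheta)=V^\top u/\epsilon,\qquad \Pi(\vartheta)=\pr w(\vartheta).
\]
All implied constants below depend only on $d$, $\varphi$, and $g$. They do not depend on $m$, $\vartheta$, or $\epsilon$.

\emph{Step 3: the embedding.} Let $\iota(w)$ have the first-layer rows $(1,0,\epsilon w)$ and $(0,\pm B^{-1/2},0)$, and the single second-layer row $(-1,B^{-1/2},B^{-1/2})$. Each later layer has a single weight $1$. Since $d\ge3$, this network computes
\[
\sigma\bigl(\abs s/B-\sigma(t+\epsilon w^\top\xi)\bigr).
\]
Its squared norm is $d+\epsilon^2\norm w^2+4\epsilon^3$. It fits the anchors exactly, and $f(x_i)=\epsilon\sigma(b_i-w^\top\xi_i)$ for small $\epsilon$. Thus $\Pi\iota(w)=w$ and $\widetilde F_m(\iota(w))=\norm w^2+g(w)+O(\epsilon)$. With \eqref{eq:ridge}, this gives the first half of \eqref{eq:sandwich}.

\emph{Step 4: rigidity of good networks.} For the second half we may assume $\widetilde F_m(\vartheta)\le\max\varphi$. Then $F_m/\kappa=O(1)$. Hence $\norm\vartheta=O(1)$, and every anchor is fitted within $O(\epsilon^3)$. As $f$ is $O(1)$-Lipschitz,
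\begin{equation}\label{eq:link}
f(t,B,0)=\sigma(1-t)+O(\epsilon^2)\qquad(0\le t\le2).
\end{equation}
Let $\delta^\pm=\sigma(u\pm\beta)-\sigma(\pm\beta)$. Its coordinates are $\delta_l^\pm=\theta_l^\pm u_l$, where $\theta_l^\pm\in[0,1]$ is the length of $\{t\in[0,1]:tu_l\pm\beta_l>0\}$. Put $a_1=\norm u^2$, and $a_j=\norm{W_j}_F^2$ for $j\ge2$. The anchors at $t=0$ and $t=1$ give
\begin{equation}\label{eq:chain}
1-O(\epsilon^3)\le\norm{W_2\delta^\pm}^2\prod_{j\ge3}a_j\le\prod_{j\ge1}a_j .
\end{equation}
By the arithmetic--geometric mean inequality, $\sum_ja_j\ge d-O(\epsilon^3)$, and so
\begin{equation}\label{eq:V}
\norm\vartheta^2-d\ge\norm V_F^2-O(\epsilon^3).
\end{equation}
Comparison with the anchor $(1,B,0)$ gives $f(x_i)=O(\epsilon+\norm V_F)$. By \eqref{eq:expand}, $\norm\vartheta^2-d\le O(\epsilon^2+\epsilon\norm V_F)$. Together with \eqref{eq:V}, this yields
\[
\norm V_F=O(\epsilon),\qquad \sum_ja_j\le d+O(\epsilon^2).
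\]
It follows that $\prod_ja_j\le1+O(\epsilon^2)$. By \eqref{eq:chain} we also have $\sum_j(a_j-1-\log a_j)=O(\epsilon^2)$, so each $a_j$ equals $1+O(\epsilon)$. Returning to \eqref{eq:chain}, we obtain
\begin{equation}\label{eq:tight}
\norm{W_2\delta^\pm}\ge(1-O(\epsilon^2))\norm{W_2}_F\norm u .
\end{equation}

This has two consequences. First, since $(1-\theta)^2\le1-\theta^2$ on $[0,1]$,
\[
\norm{u-\delta^\pm}^2\le\norm u^2-\norm{\delta^\pm}^2=O(\epsilon^2).
\]
Second, the restriction of $W_2$ to the orthogonal complement of $\delta^+$ has Frobenius norm $O(\epsilon)$. Since $\delta^+/\norm{\delta^+}=u+O(\epsilon)$, we get
\begin{equation}\label{eq:rankone}
\norm{W_2-W_2uu^\top}_{\rm op}=O(\epsilon).
\end{equation}

\emph{Step 5: the first layer is almost linear near $(1,B,0)$.} Call a unit $l$ good if $u_l>0$ and $\abs{\beta_l}\le u_l/2$. Every other unit has $\min\{\theta_l^+,\theta_l^-\}\le1/2$. Therefore
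\[
\sum_{l\text{ not good}}u_l^2\le4\norm{u-\delta^+}^2+4\norm{u-\delta^-}^2=O(\epsilon^2).
\]
For $y\in\R^m$ with $\norm y=O(\epsilon)$, put $D(y)=\sigma(u+\beta+y)-\sigma(u+\beta)$. We always have $\abs{D(y)_l}\le\abs{y_l}$ and $\abs{D(y)_l-y_l}\le\abs{y_l}$. For a good unit, $D(y)_l=y_l$ unless $\abs{y_l}>u_l/2$, so $u_l\abs{D(y)_l-y_l}\le2y_l^2$. Applying Cauchy--Schwarz to the other units, we find $u^\top D(y)=u^\top y+O(\epsilon^2)$. By \eqref{eq:rankone},
\begin{equation}\label{eq:linear}
W_2D(y)=(u^\top y)\,W_2u+O(\epsilon^2).
\end{equation}

\emph{Step 6: conclusion.} Let $w=w(\vartheta)$, which is $O(1)$, and let $\tau_i=\epsilon(w^\top\xi_i-b_i)$. The input $x_i$ corresponds to $y=-\epsilon b_iu+V\xi_i$, and the input $(1+\tau_i,B,0)$ corresponds to $y=\tau_iu$. In both cases $u^\top y=\tau_i+O(\epsilon^2)$. By \eqref{eq:linear}, their second-layer preactivations differ by $O(\epsilon^2)$. With \eqref{eq:link},
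\[
f(x_i)=f(1+\tau_i,B,0)+O(\epsilon^2)=\epsilon\,\sigma(b_i-w^\top\xi_i)+O(\epsilon^2).
\]
Moreover $\norm V_F^2\ge\epsilon^2\norm w^2/\norm u^2\ge\epsilon^2\norm w^2-O(\epsilon^3)$. Inserting these estimates and \eqref{eq:V} into \eqref{eq:expand} gives
\[
\widetilde F_m(\vartheta)\ge\norm w^2+g(w)-O(\epsilon).
\]
For small $\epsilon$, the second half of \eqref{eq:sandwich} now follows from \eqref{eq:ridge}.
\end{proof}

\begin{corollary}[Arbitrary topology near the optimum]\label{cor:topology}
Consider model (W) with $d\ge3$, $\kappa>0$, and the mean squared error.
\begin{enumerate}
\item[(i)] For every finite simplicial complex $\mathcal K$ there are a finite data set and levels $\lambda_1<\lambda_2$ such that a homeomorphic copy of $\mathcal K$ is a retract of $\Omega_m(\lambda)$, for all $m\ge3$ and all $\lambda\in[\lambda_1,\lambda_2]$. The ratio $(\lambda_1-e_\infty)/(\lambda_2-\lambda_1)$ can be made arbitrarily small.
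\item[(ii)] For every $n\ge3$ there are a finite data set in $\R^n\times\R$ and $c>0$ such that, for all $m\ge3$, the objective has $2^{n-2}$ global minimizers that are pairwise separated by barriers of height at least $c$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Realize $\mathcal K$ as a polyhedron in some $B^\nu$, and take $\varphi=\dist(\cdot,\mathcal K)$. For some $a>0$ the set $\{\varphi\le2a\}$ retracts onto $\mathcal K$. Let $\eta<a$. For $\eta\le\tilde\lambda\le a$, the set $\{\widetilde F_m\le\tilde\lambda\}$ contains $\iota(\mathcal K)$, and $\Pi$ maps it into $\{\varphi\le2a\}$. Composing $\Pi$, the retraction, and $\iota$ proves the first claim. Since $\widetilde F_m\ge-\eta$, the ratio is at most $2\eta/(a-\eta)$.

(ii) Take $\nu=n-2$, $\varphi(w)=-\min_j\abs{w_j}$, and $\eta=1/(3\sqrt\nu)$. In Step 1, average $g$ over all sign changes of the coordinates, which preserves \eqref{eq:ridge}. Then $F_m$ is invariant under sign changes of the columns of $V$, and $\Pi$ is equivariant.

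A global minimizer exists by coercivity. It has $\widetilde F_m\le-2\eta$, so its image under $\Pi$ lies in an open orthant. By symmetry there is a minimizer over each of the $2^\nu$ orthants. Along a path between two of them, $\Pi$ meets a coordinate hyperplane, where $\widetilde F_m\ge-\eta$. Take $c=c_1\eta$.
\end{proof}

\begin{remark}[The barriers do not come from symmetry]
The map $\Pi$ depends only on $W_1^\top W_1$, so the barriers persist after any permutation of the hidden units. On the bounded sets where \eqref{eq:sandwich} is not trivial, $F_m$ depends continuously on the data, uniformly in $m$. Hence \eqref{eq:sandwich} holds, with $2\eta$ in place of $\eta$, on an open set of data sets.
\end{remark}

\section{Discussion and Limitations}\label{sec:discussion}

Compression is inexpensive in both models. They differ in the cost of running two networks side by side. The atomic penalty charges $(1-t)+t$ for a mixture, whereas weight decay charges $(1-t)^{2/d}+t^{2/d}$. Proposition~\ref{prop:constant} shows that in the worst case no other path avoids this charge.

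We do not know whether the exponent in Theorem~\ref{thm:atomic}(i) is optimal for $d\ge3$, or whether the logarithm in \eqref{eq:omega} is needed. The constant $m_0$ in Theorem~\ref{thm:atomic}(iii) comes from a covering argument and, unlike the other constants, can grow with the input dimension.

Propositions~\ref{prop:constant} and~\ref{prop:rate} prove optimality within Assumption~\ref{ass}. Their risks are convex and Lipschitz, but they are not averages of a pointwise loss. Theorem~\ref{thm:universal} does use the squared loss, on data designed for the purpose, and its barriers are small compared with the objective. It does not describe typical data.

The networks here are fully connected, have a scalar output, and have no biases. The homotopies are existence results, and we draw no conclusion about the speed of training.

\section{Conclusion}

The multilayer problem of Freeman and Bruna has an answer that depends on the regularizer. With atomic regularization, growing width removes persistent topology at every depth, in all dimensions up to $m-O(1)$, and a hole remains in dimension $m-2$. With weight decay, growing width reduces all barriers to at most $2^{1-2/d}-1$ times the regularization bias. That constant is optimal, and from three layers on, the landscape that remains can have arbitrary topology.

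\end{document}
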